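\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title{A simple asymptotic approximation scheme for\\ green bin packing and its constrained variant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em green bin packing} (GBP), a unit-capacity bin of load $x$ consumes energy $\beta \max\{0, x-G\}$,
and one minimizes the number of bins plus the total energy.
In {\em constrained green bin packing} (CGBP), one minimizes the number of bins under an energy budget $U$.
Gong and Mumey gave an APTAS and a $\frac 32$-approximation algorithm for both problems, with $\beta$, $G$ and $U$ in the input.
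We give a short, self-contained proof of these results.
It uses one linear grouping and one greedy pass, with no linear program and no separate algorithm for small $G$.
For each fixed $\epsilon \in (0,1]$, we compute in polynomial time a list of packings such that
every packing with $m$ bins is matched by a listed packing that has at most $\lceil (1+\epsilon)m \rceil$ bins
and consumes no more energy, for all $\beta$ and $G$ at once.
\end{abstract}

\section{Introduction}

The {\em bin packing} (BP) problem~\cite{GJ79} asks for a partition of $n$ items, with sizes in $(0,1]$,
into as few unit-capacity bins as possible.
Motivated by servers with a limited supply of carbon-free power, Bibbens et al.~\cite{BSS25} introduced {\em green bin packing} (GBP).
Here a bin can be filled up to a level $G \in [0,1]$ without using energy, and each further unit of load uses energy $\beta \ge 0$.
The cost of a packing is its number of bins plus its energy.
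Gong and Mumey~\cite{GM26} added the {\em constrained} variant (CGBP),
where only the bins are counted and the energy must stay within a budget $U$.
Both problems contain BP as the case $\beta = 0$.

\subsection{Classic BP and load balancing}

A polynomial-time algorithm is an {\em $\alpha$-approximation} if it always returns a feasible solution of cost at most $\alpha \cdot OPT$,
where $OPT$ is the optimal cost.
An {\em asymptotic polynomial time approximation scheme} (APTAS) provides, for each fixed $\epsilon \in (0,1]$,
a polynomial-time algorithm with cost at most $(1+\epsilon)OPT+\gamma$, where $\gamma$ does not depend on the instance.

For BP, the ratio $\frac 32$ is attainable~\cite{Sim94}, and no smaller ratio is attainable unless P${}={}$NP~\cite{GJ79}.
Fernandez de la Vega and Lueker~\cite{FL81} obtained an APTAS by {\em linear grouping}:
the large items are sorted and cut into groups of equal cardinality, and each group takes the places of the preceding one.
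Eisenbrand et al.~\cite{EKR11} studied grouping for general costs that do not increase when an item is deleted or replaced by a smaller one.

In load balancing, the number of bins is given and there is no capacity.
Graham~\cite{Gra69} placed the largest items optimally and then sent each remaining item to a least loaded bin.
Alon et al.~\cite{AAW98} gave approximation schemes for a wide class of convex load costs,
using exchange arguments to show that an optimal solution may be taken to be balanced.
Goel and Meyerson~\cite{GM06} used majorization~\cite{HLP52} to approximate many convex objectives with one solution.

\subsection{Offline GBP and its constrained variant}

The work of Bibbens et al.~\cite{BSS25} is mostly about online algorithms, but it includes an offline APTAS for constant $\beta$ and $G$.
Gong and Mumey~\cite{GM26} allowed $\beta$, $G$ and $U$ to be part of the input.
Their main result is a polynomial-time algorithm that lists packings,
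one of which has at most $(1+\epsilon)m+1$ bins and no more energy than an optimal packing with $m$ bins.
This is an APTAS for both problems, and they build a $\frac 32$-approximation on it.

The difficulty is that no loss at all is allowed in the energy.
The proof in~\cite{GM26}, the only earlier one we know of, has four cases.
For $G \ge \frac \epsilon3$, it uses three size classes, two linear groupings and a basic solution of a linear program.
For $G < \frac \epsilon3$, there are three further cases, two of which are reduced to the first by scaling.
The ratio $\frac 32$ is reached through another case analysis, for optimal packings with two bins.

\subsection{Our contributions}

We prove the same results with one algorithm and three short lemmas.
The idea is to bound the total load above a level $t$, for every $t \ge 0$.
The level $t=G$ gives the energy bound, and the level $t=1$ shows that no bin is overfull, so a single argument does both jobs.

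Two observations keep this argument short.
First, we call an item large or tiny by comparing it with the smallest load of a balanced packing, rather than with $G$ or $1$.
This removes the cases on $G$ and the third size class.
Second, linear grouping never increases the energy, however the sizes compare with $G$.
This becomes clear once we subtract the energy that each item would consume on its own.
It extends a cancellation that is used in~\cite{GM26} for items larger than $G$.

The tools themselves are known.
Grouping and the enumeration of bin types come from~\cite{FL81}, the greedy rule from~\cite{Gra69},
and the balancing step is a standard exchange as in~\cite{AAW98}.
Comparing loads at all levels is the classical test for majorization~\cite{HLP52},
and the plan of solving both problems from one list of packings is that of~\cite{GM26}.
We prove everything that the algorithmic results need.
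As a by-product, our list depends only on $\epsilon$ and the item sizes.

Section~2 fixes the notation, Section~3 gives the APTAS, and Section~4 deduces the ratio $\frac 32$.
Section~5 contains closing remarks.

\section{Preliminaries}

Let $\mc{I} = \{1, \ldots, n\}$ be the set of items, with sizes $1 \ge s_1 \ge \cdots \ge s_n > 0$.
All input numbers are rational.
We identify a bin with the set $B$ of its items, and call $S(B) = \sum_{i \in B} s_i$ its {\em load}.
An {\em assignment} distributes some of the items among finitely many bins, which may be empty or have load above $1$.
A {\em packing} is an assignment of all the items in which every load is at most $1$.
We write $b(\sigma)$ for the number of non-empty bins of $\sigma$.

\begin{definition}
\label{def:level}
For $t \ge 0$, let $f_t(x) = \max\{0, x-t\}$.
The loads of an assignment $\sigma$ {\em above} and {\em below} the level $t$ are, respectively,
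\[
F_t(\sigma) = \sum_{B \in \sigma} f_t(S(B))
\qquad \mbox{and} \qquad
C_t(\sigma) = \sum_{B \in \sigma} \min\{S(B), t\}.
\]
The {\em energy} of $\sigma$ is $E(\sigma) = \beta F_G(\sigma)$.
\end{definition}

\begin{problem}
{\em (GBP)} Given $\mc{I}$, $\beta \ge 0$ and $G \in [0,1]$, find a packing $\sigma$ that minimizes $b(\sigma)+E(\sigma)$.
\end{problem}

\begin{problem}
{\em (CGBP)} Given $\mc{I}$, $\beta \ge 0$, $G \in [0,1]$ and a budget $U$ that some packing meets,
find a packing $\sigma$ that minimizes $b(\sigma)$ subject to $E(\sigma) \le U$.
\end{problem}

An assignment $\sigma$ of all the items is a packing if and only if $F_1(\sigma) = 0$.
Every assignment of all the items satisfies
\begin{equation}
\label{eq:total}
F_t(\sigma) + C_t(\sigma) = S(\mc{I}).
\end{equation}
Finally, $f_t$ is non-decreasing, $f_t(0)=0$, and by convexity
\begin{equation}
\label{eq:convex}
f_t(x+r) - f_t(x) \le f_t(y+r) - f_t(y) \qquad \mbox{for } 0 \le x \le y \mbox{ and } r \ge 0.
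\end{equation}

\section{An APTAS for GBP and CGBP}

Fix $\epsilon \in (0,1]$.
After decreasing $\epsilon$ if necessary, $q = 1+\frac 1\epsilon$ is an integer.
Note that $(1+\epsilon)(1-\frac 1q) = 1$.
Let $\sigma^*$ be any packing, with its empty bins removed, and put
\[
m = b(\sigma^*) \qquad \mbox{and} \qquad k = \lceil \epsilon m \rceil.
\]
We transform $\sigma^*$ in three steps into an assignment $\sigma$ of all the items to $m+k$ bins, without increasing any $F_t$.
Then we show how to find such a $\sigma$ without knowing $\sigma^*$.

\subsection{Balancing the bins}

\begin{lemma}
\label{lem:balance}
There is an assignment $\sigma_1$ of all the items to $m$ non-empty bins such that
\begin{itemize}
\item[1.] $F_t(\sigma_1) \le F_t(\sigma^*)$ for every $t \ge 0$;
\item[2.] each bin holds at most $q$ items of size greater than $\lambda/q$, where $\lambda > 0$ is the smallest load in $\sigma_1$.
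\end{itemize}
\end{lemma}
\begin{proof}
Consider the assignments of all the items to $m$ non-empty bins that satisfy the first statement; $\sigma^*$ is one of them.
Let $\sigma_1$ be one with the least sum of squared loads.

Suppose that a bin $B$ holds more than $q$ items of size greater than $\lambda/q$, and let $i$ be one of these items.
Then $y = S(B)-s_i > \lambda$.
Move $i$ to a bin of load $\lambda$.
The two loads $\lambda$ and $y+s_i$ become $\lambda+s_i$ and $y$, so no bin becomes empty.
By Eq.(\ref{eq:convex}) with $x=\lambda$ and $r=s_i$, no $F_t$ increases.
But the sum of squared loads drops by $2s_i(y-\lambda) > 0$, a contradiction.
\end{proof}

\begin{definition}
\label{def:large}
An item $i$ is {\em large} if $s_i > \lambda/q$, and {\em tiny} otherwise.
The large items form a possibly empty prefix $\mc{L} = \{1, \ldots, \ell\}$ of $\mc{I}$.
\end{definition}

\subsection{Handling large items}

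By Lemma~\ref{lem:balance}, $\ell \le qm \le q^2 k$.
Hence $\mc{L}$ is the union of the groups
\begin{equation}
\label{eq:groups}
\mc{L}_h = \{ i \le \ell : (h-1)k < i \le hk \}, \qquad h = 1, \ldots, q^2.
\end{equation}
We have $|\mc{L}_{h+1}| \le |\mc{L}_h| \le k$, and no item of $\mc{L}_{h+1}$ is larger than an item of $\mc{L}_h$.

Empty the bins of $\sigma_1$, leaving a {\em slot} with label $h$ in place of each item of $\mc{L}_h$, and open $k$ extra bins.
Put the items of $\mc{L}_1$ into distinct extra bins.
For $1 \le h < q^2$, put the items of $\mc{L}_{h+1}$ into distinct slots with label $h$, in any way.
This gives an assignment $\sigma_2$ of $\mc{L}$ to $m+k$ bins.

\begin{lemma}
\label{lem:large}
$F_t(\sigma_2) \le F_t(\sigma_1)$ for every $t \ge 0$.
\end{lemma}
\begin{proof}
For a set $B$ of items, let
\[
g(B) = f_t(S(B)) - \sum_{i \in B} f_t(s_i).
\]
Replacing an item of size $y$ by one of size $x \le y$ does not increase $g$.
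This is Eq.(\ref{eq:convex}), with $r$ the total size of the other items.
Taking $x=0$ shows the same for deleting an item.

For each bin $B$ of $\sigma_1$, the corresponding bin of $\sigma_2$ arises from $B \cap \mc{L}$ by such replacements and deletions.
Each extra bin holds at most one item, so it has $g=0$.
Therefore
\[
\sum_{B \in \sigma_2} g(B) \le \sum_{B \in \sigma_1} g(B \cap \mc{L}).
\]
Every large item occurs exactly once on each side.
Adding $\sum_{i \in \mc{L}} f_t(s_i)$ to both sides thus gives
$F_t(\sigma_2) \le \sum_{B \in \sigma_1} f_t(S(B \cap \mc{L})) \le F_t(\sigma_1)$.
\end{proof}

\subsection{Handling tiny items}

Starting from $\sigma_2$, add the tiny items one at a time, each to a currently least loaded bin among all $m+k$ bins.
The capacity is not checked.
Let $\sigma$ be the resulting assignment of all the items.

\begin{lemma}
\label{lem:tiny}
$F_t(\sigma) \le F_t(\sigma_1)$ for every $t \ge 0$.
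\end{lemma}
\begin{proof}
By Eq.(\ref{eq:total}), the claim is equivalent to $C_t(\sigma) \ge C_t(\sigma_1)$.

First let $t \ge \lambda$.
If every bin that receives a tiny item ends with load at most $t$, then $F_t(\sigma) = F_t(\sigma_2)$, and Lemma~\ref{lem:large} applies.
Otherwise, some bin has load above $t$ just after it receives a tiny item.
That bin was a least loaded one when it was chosen, so all $m+k$ bins have load above $t-\lambda/q \ge (1-\frac 1q)t$.
Hence
\[
C_t(\sigma) \ge (m+k)\Bigl(1-\frac 1q\Bigr)t \ge (1+\epsilon)\Bigl(1-\frac 1q\Bigr)mt = mt \ge C_t(\sigma_1).
\]

Now let $t < \lambda$.
We have just shown that $C_\lambda(\sigma) \ge C_\lambda(\sigma_1) = m\lambda$.
Since $\min\{x,t\} \ge \frac t\lambda \min\{x,\lambda\}$ for all $x \ge 0$, it follows that
$C_t(\sigma) \ge \frac t\lambda C_\lambda(\sigma) \ge mt \ge C_t(\sigma_1)$.
\end{proof}

\subsection{The complete APTAS}

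To build $\sigma$, we only need to know the labels of the slots in each of the $m$ bins, and this information can be enumerated.

\begin{definition}
\label{def:type}
A {\em bin type} is a multiset of at most $q$ labels from $\{1, \ldots, q^2\}$, one for each slot of the bin.
A {\em bin configuration} is a non-empty multiset of at most $n$ bin types.
\end{definition}

There are at most $T = (q^2+1)^q$ bin types, and so at most $(n+1)^T$ bin configurations.
The algorithm performs the following steps for each configuration.

\begin{enumerate}
\item Let $m$ be its number of bins and $\ell$ its number of slots.
Put $k = \lceil \epsilon m \rceil$ and define the groups by Eq.(\ref{eq:groups}).
Skip the configuration unless $\ell \le n$ and, for each $h$, exactly $|\mc{L}_h|$ slots have label $h$.

\item Open these $m$ bins and $k$ extra bins.
Put the items of $\mc{L}_1$ into distinct extra bins and, for $1 \le h < q^2$, the items of $\mc{L}_{h+1}$ into distinct slots with label $h$.

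\item For $i = \ell+1, \ldots, n$, put item $i$ into a currently least loaded bin.
If the result is a packing, add it to a list $\mc{P}$.
\end{enumerate}

\begin{theorem}
\label{thm:aptas}
For each fixed $\epsilon \in (0,1]$, the list $\mc{P}$ is computed in polynomial time from the item sizes alone.
For every packing $\sigma^*$, it contains a packing $\sigma$ such that
\begin{itemize}
\item[1.] $b(\sigma) \le \lceil (1+\epsilon) b(\sigma^*) \rceil < (1+\epsilon) b(\sigma^*)+1$;
\item[2.] $E(\sigma) \le E(\sigma^*)$ for all $\beta \ge 0$ and $G \in [0,1]$.
\end{itemize}
Consequently, GBP and CGBP each have an APTAS with additive term $1$, with $\beta$, $G$ and $U$ part of the input.
\end{theorem}
\begin{proof}
The number $T$ is a constant, and each configuration takes $O(n^2)$ additions and comparisons of sums of item sizes.
So the running time is polynomial.

Given $\sigma^*$, take $\sigma_1$ from Lemma~\ref{lem:balance}.
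It has $m \le n$ bins, each with at most $q$ large items, so its slots form a bin configuration.
On this configuration, Step~1 recovers the correct $m$, $\ell$, $k$ and groups, and does not skip.
Steps~2 and~3 then carry out the constructions of Sections~3.2 and~3.3.
By Lemmas~\ref{lem:balance} and~\ref{lem:tiny}, the result $\sigma$ satisfies
\[
F_t(\sigma) \le F_t(\sigma^*) \qquad \mbox{for every } t \ge 0.
\]
Taking $t=1$ gives $F_1(\sigma) = 0$, so $\sigma$ is a packing and belongs to $\mc{P}$.
Taking $t=G$ gives the second statement.
The first holds because $b(\sigma) \le m+k = \lceil (1+\epsilon)m \rceil$.

For GBP, return a member of $\mc{P}$ that minimizes $b+E$.
For CGBP, return a member with the fewest bins among those of energy at most $U$.
The two statements, applied to an optimal $\sigma^*$, show in both cases that the output exists and costs at most $(1+\epsilon)OPT+1$.
\end{proof}

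\section{A $\frac 32$-approximation for GBP and CGBP}

Because the number of bins is an integer, optimal packings with two bins need no separate algorithm.
(The same shortcut is available for the APTAS of~\cite{GM26}, with a suitable $\epsilon$.)

\begin{theorem}
\label{thm:abs}
GBP and CGBP each have a $\frac 32$-approximation algorithm, with $\beta$, $G$ and $U$ part of the input.
\end{theorem}
\begin{proof}
Compute $\mc{P}$ for $\epsilon = \frac 13$, add the one-bin packing if $S(\mc{I}) \le 1$, and select the output as before.
Let $\sigma^*$ be optimal and $m = b(\sigma^*)$.
If $m=1$, then $\sigma^*$ itself is in the list.
If $m \ge 2$, then $\lceil \frac m3 \rceil \le \frac m2$:
this is immediate for $m = 2, 3$, and follows from $\frac{m+2}3 \le \frac m2$ for $m \ge 4$.
By Theorem~\ref{thm:aptas}, the list then contains a packing with at most $\frac 32 m$ bins and energy at most $E(\sigma^*)$.
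This packing is feasible and costs at most $\frac 32 OPT$.
\end{proof}

\section{Conclusions}

Linear grouping followed by the least-loaded rule gives an APTAS and a $\frac 32$-approximation for GBP and CGBP.
The same $\lceil \epsilon m \rceil$ extra bins pay for both steps,
and the parameters $\beta$, $G$ and $U$ are needed only to select the output from the list.

Our algorithm aims at a short proof, and the exponent of its running time is $(2/\epsilon)^{O(1/\epsilon)}$.
A natural next question is whether the energy budget can still be met exactly in time polynomial in both the input size and $\frac 1\epsilon$,
if a larger additive term is allowed.

\begin{thebibliography}{10}

\bibitem{AAW98}
N.~Alon, Y.~Azar, G.~J. Woeginger and T.~Yadid.
Approximation schemes for scheduling on parallel machines.
{\em Journal of Scheduling}, 1(1):55--66, 1998.

\bibitem{BSS25}
J.~Bibbens, C.~Sigrist, B.~Sun, S.~Kamali and M.~Hajiesmaili.
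Green bin packing.
arXiv:2510.26968, 2025.

\bibitem{EKR11}
F.~Eisenbrand, N.~Kakimura, T.~Rothvo{\ss} and L.~Sanit\`a.
Set covering with ordered replacement: additive and multiplicative gaps.
arXiv:1012.3295, 2010.

\bibitem{FL81}
W.~Fernandez de la Vega and G.~S. Lueker.
Bin packing can be solved within $1+\epsilon$ in linear time.
{\em Combinatorica}, 1(4):349--355, 1981.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
{\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{GM06}
A.~Goel and A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or convex costs.
{\em Algorithmica}, 44(4):301--323, 2006.

\bibitem{GM26}
M.~Gong and B.~Mumey.
Offline green bin packing and its constrained variant.
arXiv preprint, February 2026.

\bibitem{Gra69}
R.~L. Graham.
Bounds on multiprocessing timing anomalies.
{\em SIAM Journal on Applied Mathematics}, 17(2):416--429, 1969.

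\bibitem{HLP52}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya.
{\em Inequalities}, second edition.
Cambridge University Press, 1952.

\bibitem{Sim94}
D.~Simchi-Levi.
New worst-case results for the bin-packing problem.
{\em Naval Research Logistics}, 41(4):579--585, 1994.

\end{thebibliography}

\end{document}
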